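# A CODING THEOREM FOR THE DECISION BOUNDARY COMPLEXITY OF GAUSSIAN TASKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When does counting questions measure information? Chattopadhyay et al. (2020) define the complexity of a learning task as the least expected number of queries that solves it, and prove that this measure is sub-additive. Entropy has a stronger property: it adds over independent sources. We study this property for half-space queries, where one question can mix the inputs of many tasks. For Gaussian inputs and any bounded loss, we prove that task complexity agrees with an exactly additive quantity, an information bottleneck restricted to adaptive noisy linear measurements. The agreement holds up to a logarithmic factor, an additive constant and a slack in the loss. It follows that if $n$ independent copies of a Gaussian task can be solved with $k\ge3$ queries per copy, then one copy can be solved with $O(k\log k\log\log k)$ queries, for any fixed slack. The bound depends neither on $n$ nor on the dimension. We also prove a strong converse for Gaussian tasks. For arbitrary input distributions, a polynomial bound holds if the joint encoder is exact on the whole space. Some hypothesis is necessary: there are discrete tasks of arbitrarily large complexity whose cost per copy is at most two queries in the limit.

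## 1 INTRODUCTION

The entropy of a source is, to within one bit, the number of yes/no questions needed to identify its value. Chattopadhyay et al. (2020) extend this idea to learning tasks. They fix a query set $Q$ and let $C_Q(X;Y)$ be the least expected number of queries about $X$ that suffices to predict $Y$. Their first example takes $Q$ to be all half-spaces of $\mathbb R^d$, which gives the *decision boundary complexity* of a task. They show that two tasks together cost at most the sum of their complexities, and suggest using this to anticipate when transfer learning will succeed.

Does a saving really show that the tasks have something in common? Is there an information quantity behind the count, as there is in source coding? These are the same question. A half-space query on several inputs can test a linear combination of all of them, and its answer makes independent inputs dependent. If such questions were useful, even unrelated tasks would be much cheaper together than apart. They can be useful, as an example in Section 4 shows.

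In this work we prove that for Gaussian inputs they are of little use, whatever the task, and we identify the quantity that governs the cost. Our results allow randomized encoders and a slack $\delta$ in the expected loss.

- **A coding theorem.** The *linear bottleneck* of a Gaussian task is the least mutual information that adaptive noisy linear measurements must extract to solve it. It is exactly additive (Proposition 1). Up to a logarithmic factor and an additive constant, it equals both the complexity of one instance and the cost per instance of many (Theorem 1).

- **A direct sum theorem.** Sub-additivity is therefore tight for independent Gaussian tasks, up to an additive constant per task and a nearly logarithmic factor in the cost *per task* (Corollary 1).

- **A strong converse.** Below the corresponding budget, the probability of meeting the target loss on $n$ copies of a Gaussian task is exponentially small in $n$ (Theorem 2).

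- **Other inputs.** For general distributions the saving is unbounded (Proposition 3). It is at most polynomial when the joint encoder must be exact at every point of the space (Theorem 3).

Section 2 states the main results and Section 3 explains the two simulations behind them. Section 4 treats inputs that are not Gaussian. All proofs are in the Appendix.

## 2 TASK COMPLEXITY AS AN INFORMATION MEASURE

Logarithms are natural unless a base is shown, and $c$ denotes an absolute constant that may change from line to line. We write $\gamma$ for the standard Gaussian measure. For $k\ge0$ and $\delta\in(0,1)$, put

$$L(k,\delta)=\log\frac{16(k+1)}{\delta}.$$

**Tasks.** A task $T$ consists of a random input $X\in\mathbb R^d$ and a measurable loss $\ell(x,a)\in[0,1]$ for giving output $a$ on input $x$. For classification one may take $\ell(x,a)=\Pr(Y\ne a\mid X=x)$. One may also take $\ell(x,a)=\frac12\|p(\cdot\mid x)-a\|_2^2$. The best output is then the posterior given the code, and a bound on the loss is an $\epsilon$-sufficiency constraint in the averaged form of Chattopadhyay et al. (2022).

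A task is *Gaussian* if $X$ has a nondegenerate Gaussian law. Nothing is assumed about the label or its decision boundary. Our definitions are affine invariant, so we take $X\sim\gamma$ in this case.

**Defining decision boundary complexity.** An *encoder* adaptively asks queries $\mathbf 1[v\cdot X\ge b]$, may toss coins, and finally gives an output $a$. Set

$$C^\epsilon(T)=\inf\big\{\mathbb E[\text{number of queries}]:\ \mathbb E\,\ell(X,a)\le\epsilon\big\}.\tag{1}$$

The product $T_1\times\cdots\times T_n$ has independent inputs $X_1,\dots,X_n$ and loss $\frac1n\sum_i\ell_i(X_i,a_i)$. Its queries are *all* half-spaces in the concatenated input. We write $T^n$ for $n$ copies of $T$. The sequence $C^\epsilon(T^n)$ is sub-additive, so the amortized complexity

$$\bar C^\epsilon(T)=\lim_{n\to\infty}\frac{C^\epsilon(T^n)}n=\inf_n\frac{C^\epsilon(T^n)}n$$

is at most $C^\epsilon(T)$.

**Defining the linear bottleneck.** A *channel encoder* for a Gaussian task runs for a bounded number of rounds. In each round it chooses a positive semidefinite matrix $B$, using its coins and past observations. It then observes $B^{1/2}X$ plus fresh standard Gaussian noise. Let $\Pi$ be its record, including the coins. Given $\Pi$, the input is Gaussian with covariance $\Sigma=(\mathrm{Id}+\sum B)^{-1}$. By the chain rule,

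$$I(X;\Pi)=\mathbb E J,\qquad J=-\tfrac12\log\det\Sigma.\tag{2}$$

We call $J$ the *cost*, and define

$$\mathcal I^\epsilon(T)=\inf\big\{I(X;\Pi):\ \mathbb E\,\ell(X,a(\Pi))\le\epsilon\big\}.\tag{3}$$

Mixing encoders shows that $C^\epsilon$ and $\mathcal I^\epsilon$ are convex in $\epsilon$.

**Connection with the information bottleneck.** Allowing every channel from $X$ to $\Pi$ in (3) gives the usual rate–distortion form of the bottleneck (Tishby et al., 2000). For a deterministic binary label that quantity is at most $\log2$, however complicated the boundary. The restricted version detects the boundary. For example, deciding whether $|X|^2\ge d$ has $\mathcal I^{1/100}\ge d/16$ for large $d$ (Appendix A.6). The restriction nevertheless preserves additivity.

**Proposition 1.** *For Gaussian tasks,*
$$\mathcal I^\epsilon(T_1\times\cdots\times T_n)=\inf\Big\{\sum_i\mathcal I^{\epsilon_i}(T_i):\ \frac1n\sum_i\epsilon_i\le\epsilon\Big\}.$$
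*In particular, $\mathcal I^\epsilon(T^n)=n\,\mathcal I^\epsilon(T)$.*

**The coding theorem.** Our main result converts between information and questions in both directions.

**Theorem 1.** *Let $T,T_1,\dots,T_n$ be Gaussian tasks, $\epsilon\ge0$ and $\delta\in(0,1)$.*

*(a) With $\mathcal I=\mathcal I^\epsilon(T)$,*
$$C^{\epsilon+\delta}(T)\le c\,\big(1+\mathcal I\,L(\mathcal I,\delta)\big).$$

*(b) If $C^\epsilon(T_1\times\cdots\times T_n)<nk$, then*
$$\mathcal I^{\epsilon+\delta}(T_1\times\cdots\times T_n)\le c\,nk\log L(k,\delta).$$

The overhead in (b) is doubly logarithmic in the cost per task and does not grow with $n$. Its dependence on $\delta$ is necessary already for a single threshold (Appendix A.6).

**Corollary 1 (direct sum).** *Suppose Gaussian tasks satisfy $C^\epsilon(T_1\times\cdots\times T_n)<nk$. Let $\delta\in(0,1)$ and $L=L(k,\delta)$. There are $\epsilon_1,\dots,\epsilon_n$ with mean at most $\epsilon+\delta$ such that*
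$$\frac1n\sum_iC^{\epsilon_i}(T_i)\le c\,(1+kL\log L).$$
*In particular, for a Gaussian task $T$ and $k=\bar C^\epsilon(T)$, we have $C^{\epsilon+\delta}(T)\le c\,(1+kL\log L)$.*

**Theorem 2 (strong converse).** *Let $T$ be a Gaussian task, $\delta\in(0,1)$ and $L=L(k,\delta)$. Suppose*
$$C^{\epsilon+\delta}(T)>c\,(k+1)L\log L.$$
*Then every encoder for $T^n$ that always asks at most $nk$ queries satisfies*
$$\Pr\Big(\frac1n\sum_i\ell(X_i,a_i)\le\epsilon\Big)\le e^{-\delta^2n/2048}.$$

For deterministic labels and the classification loss, this bounds the probability of getting at least $(1-\epsilon)n$ labels right.

## 3 CONVERTING BETWEEN INFORMATION AND QUESTIONS

### 3.1 From Information to Questions

A channel encoder can spread one unit of information over arbitrarily many weak measurements, so we cannot afford a query for each. We cut its run into stages of small information and generate each stage at once by rejection sampling. In standardized coordinates, the likelihood ratio of a stage is

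$$\exp\big(\theta\cdot z-\tfrac12z^\top Az\big),$$

where $\theta$ and $A$ are known from the proposed record. The linear term takes one query. The matrix $A$ can have any rank, but

$$e^{-z^\top Az/2}=\mathbb E_{\zeta\sim\mathcal N(0,A)}\cos(\zeta\cdot z).$$

Using this identity, a constant expected number of queries produces a coin with exactly this bias whenever $z^\top Az\le1$. Appendix A.2 gives the proof.

### 3.2 From Joint Questions to Separate Information

A sufficiently precise noisy measurement predicts the answer to a half-space query. But one wrong answer can derail the encoder. Making all $nk$ predictions reliable costs a factor that grows with $n$, which would say nothing about $\bar C^\epsilon$.

We instead keep the precision independent of $n$ and correct the rare wrong predictions. The corrections carry little information per task, but they make the posterior non-Gaussian. A single correction might also disturb the simulation of every task.

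Additional measurements prevent this, at a constant factor in cost. One family keeps the posterior covariance below three times its block diagonal. The other controls how an error in the posterior mean spreads across tasks. Together they give a Brascamp–Lieb inequality for the adaptive experiment: the *sum* of the simulation errors of the $n$ tasks, in relative entropy, is at most sixteen times the deviation of the joint experiment from a Gaussian one. This is inequality (9) below.

The argument also tolerates a non-Gaussian input law, which yields the strong converse.

**Proposition 2.** *Let $T_1,\dots,T_n$ be Gaussian tasks, $k>0$, $\delta\in(0,1)$ and $0\le h\le\delta^2/512$. Let $\mu$ be a law for the concatenated input with bounded density relative to $\gamma$ and $\mathrm{KL}(\mu\|\gamma)\le nh$. Suppose that under $\mu$ some encoder has expected length at most $nk$ and expected average loss at most $\epsilon$. Then there are $\epsilon_1,\dots,\epsilon_n$ with mean at most $\epsilon+\delta$ such that*
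$$\frac1n\sum_i\mathcal I^{\epsilon_i}(T_i)\le c\,(k+h)\log L(k,\delta).$$

## 4 CASE STUDY: INPUTS THAT ARE NOT GAUSSIAN

**Independent tasks can share almost all of their cost.** Without an assumption, no function of the amortized complexity bounds the complexity of one instance.

**Proposition 3.** *For every integer $r\ge1$ there is a binary classification task, with a finitely supported input in $\mathbb R$ and a deterministic label, such that*
$$C^{1/12}(T)\ge r/2\qquad\text{and}\qquad C^0(T^n)\le2n+r\quad\text{for all }n.$$

A large saving from solving tasks together is thus not, in general, evidence of statistical dependence between them.

**Exactness everywhere limits the saving.** The encoder in Proposition 3 is designed only for inputs in the support. The original definition of $C_Q$ requires sufficiency at every point of the sample space. When that space is all of $\mathbb R^d$, a polynomial direct sum theorem holds for every distribution.

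**Theorem 3.** *Let $T$ have an arbitrary input law on $\mathbb R^d$ and loss $\mathbf 1[a\ne f(x)]$. Suppose a deterministic encoder for $T^n$ has expected length at most $nk$, and outputs $(f(x_1),\dots,f(x_n))$ at every point of $(\mathbb R^d)^n$ where it halts. Then for every $\delta\in(0,1)$,*
$$C^\delta(T)\le\big((k+2)/\delta\big)^{c}.$$

Taking $f(x)=p(\cdot\mid x)$ covers exact sufficiency for $n$ independent copies.

## 5 CONCLUSION AND RELATED WORK

For Gaussian inputs, decision boundary complexity has approximate versions of three properties of entropy: a formula as a minimum of mutual information, additivity over independent tasks, and a strong converse. We do not know whether the logarithm in Theorem 1(a), or the factor $L\log L$ in Corollary 1, is necessary. Our results count queries only. They give no efficient way to find a good encoder and no guarantee for Information Pursuit.

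The overall plan comes from communication complexity, where information equals amortized communication (Braverman & Rao, 2014). Rejection sampling in stages of small information is due to Barak et al. (2013). Kol (2016) and Sherstov (2018) obtained compression independent of the protocol length for product distributions. Conditioning on success to prove a direct product theorem is standard; see Braverman et al. (2013). In those models a player can evaluate any function of its own input, whereas our sampler sees its input only through half-spaces.

Direct sum and product theorems are known for coordinate queries (Drucker, 2012; Ben-David & Blais, 2025). Agarwal et al. (2026) show that the information complexity of such trees equals the amortized logarithm of their size. There each query touches one instance, so the instances stay independent given the transcript.

The closest work is that of Besselman et al. (2025) on parity queries, which can also mix instances. They prove a direct sum theorem for product distributions, losing in general a logarithm of the input length. For uniform bits, a parity either reveals a linear constraint on a given instance or says nothing about it. Half-space queries have no such dichotomy, since one query can reveal a little about every instance. We know of no earlier direct sum or direct product theorem for half-space queries that applies to arbitrary tasks. Our Theorem 3 adapts the certificate method of Feder et al. (1995) and the count of single-instance constraints used by Besselman et al.

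Channel encoders are a discrete form of stochastic localization (Eldan, 2013), viewed as a Gaussian channel following El Alaoui & Montanari (2022). The Gaussian bottleneck of Chechik et al. (2005) uses one non-adaptive channel of this kind for jointly Gaussian $(X,Y)$. Our covariance condition is a block form of spectral independence (Anari et al., 2020), and we use it through the Brascamp–Lieb inequality in the form given by Chen et al. (2015).

## REFERENCES

A. Agarwal, S. Ben-David, E. Blais. The information complexity of decision trees. arXiv:2609.12164, 2026.

N. Anari, K. Liu, S. Oveis Gharan. Spectral independence in high-dimensional expanders and applications to the hardcore model. *FOCS*, 2020.

B. Barak, M. Braverman, X. Chen, A. Rao. How to compress interactive communication. *SIAM J. Comput.*, 2013.

S. Ben-David, E. Blais. Direct product theorems for randomized query complexity. *FOCS*, 2025.

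T. Besselman, M. Göös, S. Guo, G. Maystre, W. Yuan. Direct sums for parity decision trees. *CCC*, 2025.

M. Braverman, A. Rao. Information equals amortized communication. *IEEE Trans. Inf. Theory*, 2014.

M. Braverman, A. Rao, O. Weinstein, A. Yehudayoff. Direct products in communication complexity. *FOCS*, 2013.

A. Chattopadhyay, B. Haeffele, D. Geman, R. Vidal. Quantifying task complexity through generalized information measures. Manuscript, 2020.

A. Chattopadhyay, S. Slocum, B. Haeffele, R. Vidal, D. Geman. Interpretable by design: Learning predictors by composing interpretable queries. arXiv:2207.00938, 2022.

G. Chechik, A. Globerson, N. Tishby, Y. Weiss. Information bottleneck for Gaussian variables. *JMLR*, 2005.

W.-K. Chen, N. Dafnis, G. Paouris. Improved Hölder and reverse Hölder inequalities for Gaussian random vectors. *Adv. Math.*, 2015.

A. Drucker. Improved direct product theorems for randomized query complexity. *Comput. Complexity*, 2012.

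A. El Alaoui, A. Montanari. An information-theoretic view of stochastic localization. *IEEE Trans. Inf. Theory*, 2022.

R. Eldan. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. *GAFA*, 2013.

T. Feder, E. Kushilevitz, M. Naor, N. Nisan. Amortized communication complexity. *SIAM J. Comput.*, 1995.

D. Kane, S. Lovett, S. Moran. Generalized comparison trees for point-location problems. *ICALP*, 2018.

G. Kol. Interactive compression for product distributions. *STOC*, 2016.

R. Liptser, A. Shiryaev. *Statistics of Random Processes I*. Springer, 2001.

S. Meiser. Point location in arrangements of hyperplanes. *Inf. Comput.*, 1993.

Ş. Nacu, Y. Peres. Fast simulation of new coins from old. *Ann. Appl. Probab.*, 2005.

A. Sherstov. Compressing interactive communication under product distributions. *SIAM J. Comput.*, 2018.

N. Tishby, F. Pereira, W. Bialek. The information bottleneck method. arXiv:physics/0004057, 2000.

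# A APPENDIX

We use Girsanov's theorem and the innovations theorem (Liptser & Shiryaev, 2001, Chapters 6–7). We also use Fischer's inequality $\det\Sigma\le\prod_i\det\Sigma_{ii}$ and the variational inequality

$$\mathbb E_PF\le\mathrm{KL}(P\|R)+\log\mathbb E_Re^F.\tag{4}$$

Three further results are quoted.

**Fact 1** (Nacu & Peres, 2005). One algorithm turns independent tosses of a coin with unknown bias $p\in[0,1/4]$ into a toss with bias exactly $2p$. Its expected number of tosses is bounded by an absolute constant.

**Fact 2** (Chen et al., 2015, Theorem 1). Let $G$ be a Gaussian law on $(X_1,\dots,X_n)$ with covariance $\Sigma\preceq3\,\mathrm{diag}(\Sigma_{11},\dots,\Sigma_{nn})$. Then $\mathbb E_G\prod_if_i(X_i)\le\prod_i(\mathbb E_Gf_i(X_i)^3)^{1/3}$ for all $f_i\ge0$.

Taking $f_i=(d\nu_i/dG_i)^{1/3}$ and applying (4) gives, for every law $\nu$ with marginals $\nu_i$,

$$\sum_i\mathrm{KL}(\nu_i\|G_i)\le3\,\mathrm{KL}(\nu\|G).\tag{5}$$

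**Fact 3** (Meiser, 1993; Kane et al., 2018). The position of a point relative to each of $m$ given hyperplanes in $\mathbb R^D$ can be found with $\mathrm{poly}(D,\log m)$ half-space queries.

## A.1 PROOF OF PROPOSITION 1

Running separate channel encoders in turn proves "$\le$".

For the converse, take a channel encoder for the product and fix $i$. Given the past record and $X_i$, the full input is Gaussian. Its mean is affine in $X_i$, and its covariance does not depend on $X_i$. The next observation therefore has conditional law $\mathcal N(GX_i+g,V)$, where $G$, $g$ and $V\succeq\mathrm{Id}$ are determined by the past.

By sufficiency, this observation can be generated from coins and one observation of $X_i$ with matrix $G^\top V^{-1}G$. Thus a channel encoder for $T_i$ reproduces the law of $(X_i,\Pi)$. The sum of its matrices is $\Sigma_{ii}^{-1}-\mathrm{Id}$, because $\Sigma_{ii}$ is the covariance of $X_i$ given $\Pi$. Its cost is therefore $J_i=-\frac12\log\det\Sigma_{ii}$, and Fischer's inequality gives $\sum_iJ_i\le J$.

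The statement about $T^n$ follows by convexity. $\square$

## A.2 PROOF OF THEOREM 1(a)

Fix a channel encoder with expected loss at most $\epsilon$ and $\mathbb EJ=I_0<\infty$. It suffices to simulate it with additional loss $\delta$ and $O(1+I_0L(I_0,\delta))$ expected queries.

Draw its coins at the start. Replace each observation by a path $dO_t=B^{1/2}X\,dt+dW_t$ on a unit time interval, where $W$ is Brownian motion. The total increment of the path is the original observation. The posterior is Gaussian at every stopping time.

**Stages.** Let $\tau\in(0,1/4]$, to be chosen below. Suppose a stage starts with posterior $\mathcal N(m,\Sigma)$, and put $z=\Sigma^{-1/2}(X-m)$. Half-spaces in $z$ are half-spaces in $X$. After subtracting a known drift, the observation is $dO'_t=G_tz\,dt+dW_t$ with $G_t=B_t^{1/2}\Sigma^{1/2}$. Integrating from the start of the stage, set

$$A_t=\int G^\top G\,dt,\qquad\theta_t=\int G^\top dO'.$$

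The stage ends when $\operatorname{tr}A_t+|\theta_t|^2=\tau$ or the encoder stops. Write $A,\theta$ for the final values.

During the stage, the posterior mean of $z$ is $(\mathrm{Id}+A_t)^{-1}\theta_t$, which has norm at most $\sqrt\tau$. Conditionally on the earlier stages, Itô's formula gives $\mathbb E|\theta|^2\le(1+2\tau)\mathbb E\operatorname{tr}A$. The threshold is therefore reached with probability at most $3\,\mathbb E\operatorname{tr}A/\tau$.

The stage increases $J$ by $\frac12\log\det(\mathrm{Id}+A)\ge\frac14\operatorname{tr}A$. Summing over stages, their expected number is at most

$$\bar N=1+12I_0/\tau.$$

**Good pairs.** Fix the earlier stages, and let $P_z$ be the law of the stage's record $\omega$ given $z$. By Girsanov's theorem,

$$\frac{dP_z}{dP_0}(\omega)=\exp\big(\theta\cdot z-\tfrac12z^\top Az\big).\tag{6}$$

Call $(z,\omega)$ *good* if $\theta\cdot z\le1$ and $z^\top Az\le1$, and *bad* otherwise. Put $g(z)=P_z(\text{good})$ and $b(z)=P_0(\text{bad})$.

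Under $\gamma\otimes P_0$, the vector $z$ is independent of $(\theta,A)$. If $a_j$ are the eigenvalues of $A$, then
$$\mathbb E_\gamma e^{z^\top Az/(4\tau)}=\prod_j\big(1-a_j/(2\tau)\big)^{-1/2}\le\sqrt2.$$
Together with $|\theta|^2\le\tau$, this gives
$$\mathbb E_\gamma b\le e^{-1/(2\tau)}+\sqrt2\,e^{-1/(4\tau)}\le3e^{-1/(4\tau)}.$$
The second moment of (6) under $\gamma\otimes P_0$ is at most $e^{2\tau}$. By Cauchy–Schwarz, $\mathbb E_\gamma(1-g)\le3e^{-1/(8\tau)}$.

**Sampling a stage.** A *trial* draws $\omega\sim P_0$, which needs no queries. It accepts $\omega$ if the following two tests succeed. Below, $U$ is a fresh uniform variable on $[0,1]$ at each use.

1. Ask whether $\theta\cdot z\ge1+\log U$. For a good pair this succeeds with probability $e^{\theta\cdot z-1}$.

2. Define a coin by drawing $\zeta\sim\mathcal N(0,A)$ and testing whether $\sin^2(\zeta\cdot z/2)>U$. Its bias is $p=(1-e^{-z^\top Az/2})/2$, which is less than $1/4$ for a good pair. Apply Fact 1 and succeed on tails. This has probability $e^{-z^\top Az/2}$.

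To toss the coin, ask for the sign of $\zeta\cdot z$. Then compare $\zeta\cdot z$ with the points of $\pm2\arcsin\sqrt U+2\pi\mathbb Z$, moving outward from zero. This takes at most $4+|\zeta\cdot z|$ queries, and $\mathbb E|\zeta\cdot z|\le1$ for a good pair. By Wald's identity, a good trial costs $O(1)$ expected queries.

Repeat trials until one is accepted. By (6), a trial is good and accepted with sub-probability law $e^{-1}P_z|_{\rm good}$.

For the analysis, consider the first trial that is bad or accepted. Call the stage *clean* if $g(z)\ge1/2$, this trial is good, and an auxiliary coin of bias $\min\{1,g(z)+e\,b(z)\}$ shows heads. When $g(z)\ge1/2$, the output on the clean event has sub-probability law

$$\frac{P_z|_{\rm good}}{\max\{1,\,g(z)+e\,b(z)\}}\le P_z.\tag{7}$$

For every $z$, the stage is unclean with probability at most $2(1-g(z))+e\,b(z)$. The $\gamma$-average of this bound is at most $\rho=15e^{-1/(8\tau)}$. When $g(z)\ge1/2$, the expected number of trials up to the first bad or accepted one is at most $2e$. Hence $\mathbb E[\text{queries}\cdot\mathbf 1_{\rm clean}\mid z]\le c_0$ for an absolute constant $c_0\ge1$.

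**Combining the stages.** By (7) and induction, the sub-probability law of the input and record after $j$ clean stages is dominated by their true law after $j$ stages. Consequently:

- some stage is unclean with probability at most $\rho\bar N$;
- runs with only clean stages contribute at most $c_0\bar N$ to the expected number of queries;
- these runs contribute at most $\epsilon$ to the expected loss.

Choose $\tau=1/(c_1L(I_0,\delta))$, with the absolute constant $c_1$ large enough that $\rho\bar N\le\delta/2$. Stop the simulation with an arbitrary output after $q_{\max}=\lceil2c_0\bar N/\delta\rceil$ queries. By Markov's inequality the expected loss is at most $\epsilon+\delta$. The expected number of queries is at most $c_0\bar N+q_{\max}\,\delta/2\le3c_0\bar N$. $\square$

## A.3 A MEASUREMENT SCHEDULE THAT KEEPS TASKS APART

Let $0\prec\Sigma\preceq\mathrm{Id}$ be a covariance matrix for the concatenated input. Define

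$$D=\mathrm{diag}(\Sigma_{11},\dots,\Sigma_{nn}),\quad M=D^{-1}\Sigma,\quad\tilde M=D^{-1/2}\Sigma D^{-1/2},\quad\kappa=\|\tilde M\|.$$

Thus $\kappa$ is the least number with $\Sigma\preceq\kappa D$. With $J=-\frac12\log\det\Sigma$ and $J_i=-\frac12\log\det\Sigma_{ii}$, put $\Phi=2J-\sum_iJ_i$. Fischer's inequality gives

$$0\le\sum_iJ_i\le J\le\Phi.$$

A *schedule* is a piecewise continuous path of positive semidefinite matrices $B_t$ on a finite interval. It prescribes the observation $dO_t=B_t^{1/2}X\,dt+dW_t$ and the evolution $\dot\Sigma=-\Sigma B\Sigma$.

**Lemma A.3.1.** *Suppose initially $\Sigma=\Sigma_0$ and $\kappa\le3$. For every $v\ne0$ and integer $s\ge1$ there is a schedule, determined by $(\Sigma_0,v,s)$, such that:*

1. *$M_tB_tM_t^\top\preceq64B_t$ at all times;*
2. *$\kappa\le3$ at the end;*
3. *$\int B_t\,dt\succeq(e^{s/5}-1)\,vv^\top/(v^\top\Sigma_0v)$;*
4. *$\Phi$ never exceeds its initial value by more than $s/3$.*

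*Proof.* Perform the following two phases $s$ times. Each is an ordinary differential equation in $\Sigma$ with a locally Lipschitz right-hand side. The bounds on $\Phi$ below keep $\Sigma$ in a compact set of positive definite matrices.

*Phase 1.* For time $1/5$, use
$$B=\sum_{j\ge0}64^{-j}M^juu^\top(M^\top)^j,\qquad u=\frac v{\sqrt{v^\top\Sigma v}}.$$
Then $MBM^\top=64(B-uu^\top)\preceq64B$. With $\tilde u=D^{1/2}u$,
$$u^\top(M^\top)^j\Sigma M^ju=\tilde u^\top\tilde M^{2j+1}\tilde u\le\kappa^{2j}.$$
So while $\kappa\le4$, the series converges and $\operatorname{tr}(B\Sigma)\le4/3$. It follows that $-\frac43\Sigma\preceq\dot\Sigma\preceq0$. At time $t$ of the phase, $\Sigma$ is at most its starting value and $D$ is at least $e^{-4t/3}$ times its starting value. Hence $\kappa\le3e^{4/15}<4$ throughout.

Each $J_i$ is nondecreasing, so $\dot\Phi\le2\dot J=\operatorname{tr}(B\Sigma)\le4/3$. Finally, $B\succeq uu^\top$ implies $\frac d{dt}v^\top\Sigma v\le-v^\top\Sigma v$.

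*Phase 2.* While $\kappa>3$, use
$$B=D^{-1/2}(\tilde M-2\,\mathrm{Id})_+D^{-1/2},$$
where the subscript denotes the positive part. Then
$$\dot\Sigma=-D^{1/2}\tilde M^2(\tilde M-2\,\mathrm{Id})_+D^{1/2}.$$
Put $\alpha=\kappa(\kappa-2)$. We have $\dot\Sigma\succeq-\alpha\Sigma$, and taking diagonal blocks gives $\dot D\succeq-\alpha D$. Every maximizer $w$ of $w^\top\Sigma w/w^\top Dw$ satisfies $w^\top\dot\Sigma w=-\alpha\,w^\top\Sigma w$. The quotient thus has nonpositive derivative at every maximizer. Its maximum $\kappa$ is therefore nonincreasing and stays below $4$. This gives
$$MBM^\top=D^{-1/2}\tilde M^2(\tilde M-2\,\mathrm{Id})_+D^{-1/2}\preceq16B.$$
If $x_j$ are the eigenvalues of $\tilde M$, then
$$\dot\Phi=\sum_jx_j(x_j-2)_+-\frac12\sum_jx_j^2(x_j-2)_+=-\frac12\sum_jx_j(x_j-2)_+^2\le-\frac32.$$
Since $\Phi\ge0$, the phase ends in finite time.

This proves items 1 and 2. The total time in Phase 1 is $s/5$, so $\Phi$ rises by at most $4s/15$, which proves item 4. After total time $t$ in Phase 1 we have $v^\top\Sigma v\le e^{-t}v^\top\Sigma_0v$. Integrating $B\succeq vv^\top/(v^\top\Sigma v)$ over that phase proves item 3. $\square$

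## A.4 PROOF OF PROPOSITION 2

Set
$$\beta=\frac{\delta^2}{512(k+1)},\qquad\eta=\beta^2,\qquad\lambda=\sqrt{2\log(1/\eta)},\qquad s=\lceil5\log(1+400\lambda^2)\rceil.$$
Then $s=O(\log L(k,\delta))$.

**Step 1: two experiments.** Draw the encoder's coins and start with $\Sigma=\mathrm{Id}$. To process a query $\mathbf 1[v\cdot X\ge b]$, perform a *round*: observe $X$ according to the schedule of Lemma A.3.1. Let $\bar B=\int B_t\,dt$ over the round, with pseudoinverse $\bar B^+$, and compute
$$y=v^\top\bar B^+\!\int B_t^{1/2}\,dO_t.$$
By item 3, $y=v\cdot X+\sigma Z$. Here $Z$ is standard normal and independent of $X$ and the past, and
$$\sigma^2=v^\top\bar B^+v\le\frac{v^\top\Sigma v}{400\lambda^2},$$
with $\Sigma$ taken at the start of the round.

If $|y-b|\le\lambda\sigma$, the round is *undecided*, and we perform another round for the same query. Otherwise we append an answer to the record and pass it to the encoder. We stop when the encoder does, or after $N_{\max}=\lceil8n(k+h)/\delta\rceil$ rounds. The record $\Pi$ consists of the coins, the observation paths and the answers.

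We consider two laws for $(X,\Pi)$.

- Under $P$, we have $X\sim\mu$ and every answer is correct.
- Under $R$, we have $X\sim\gamma$ and the answer is $\mathbf 1[y\ge b]$, flipped independently with probability $\eta$. The encoder is extended arbitrarily to inconsistent answers.

Under $R$ the answers reveal nothing beyond the observations. The posterior at time $t$ is therefore $\mathcal N(m_t,\Sigma_t)$, where $m_t=\Sigma_t\theta_t$ and $\theta_t=\int_0^tB^{1/2}dO$. We use these same functions of the record under every law.

**Step 2: the experiments are close.** Let $N$ be the number of rounds, $U$ the number of undecided rounds, and $H=\mathrm{KL}(P\|R)$. In a decided round, $\mathbf 1[y\ge b]$ can be wrong only if $|Z|>\lambda$, an event of probability at most $\eta$. The chain rule gives
$$H\le nh+\Big(\eta\log\frac1\eta+\log\frac1{1-\eta}\Big)\mathbb E_PN\le nh+\beta\,\mathbb E_PN.$$

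Under $R$, given the past, $y$ is Gaussian with variance at least $v^\top\Sigma v$. A round is therefore undecided with probability at most $2/(20\sqrt{2\pi})<0.04$. Since $1+0.04(e-1)<e^{0.07}$, we have $\mathbb E_Re^{U-0.07N}\le1$. By (4),
$$\mathbb E_PU\le H+0.07\,\mathbb E_PN.$$
Each decided round answers one query, so $\mathbb E_PN\le nk+\mathbb E_PU$. Combining the three inequalities,

$$\mathbb E_PN\le2n(k+h),\qquad H\le2n(h+\beta k)\le\frac{\delta^2n}{128}.\tag{8}$$

In particular, the encoder is unfinished with $P$-probability at most $\delta/4$. Item 4 of the lemma gives $\sum_iJ_i\le Ns/3$, so
$$\frac1n\sum_i\mathbb E_PJ_i\le\bar J:=\tfrac23s(k+h).$$

**Step 3: a channel encoder for each task.** Let $\Sigma_{t,\cdot i}$ be the $i$th block column of $\Sigma_t$. Define
$$\Delta_t=\mathbb E_P[X\mid\Pi_t]-m_t,\qquad\xi_{t,i}=\Sigma_{t,\cdot i}\,\Sigma_{t,ii}^{-1}(X_i-m_{t,i}).$$
Gaussian regression gives $\mathbb E_R[X\mid X_i,\Pi_t]=m_t+\xi_{t,i}$. Also $\sum_i\xi_{t,i}=M_t^\top(X-m_t)$.

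Define a law $S_i$ for $(X_i,\Pi)$ as follows. Take $X_i\sim\gamma$, draw the coins, and follow the same rules for rounds. Generate the observations by
$$dO_t=B_t^{1/2}(m_t+\Delta_t+\xi_{t,i})\,dt+dW_t.$$
Draw each answer from its $P$-conditional law given the preceding record.

This equation is well posed. The $P$-posterior is $\mu$, restricted to the answers so far and weighted by $\exp(\theta_t\cdot x-\frac12x^\top(\Sigma_t^{-1}-\mathrm{Id})x)$. The logarithm of its normalizing constant is smooth and convex in $\theta_t$. It grows at most quadratically, because $d\mu/d\gamma$ is bounded. Its gradient, the posterior mean, is therefore locally Lipschitz with linear growth. So the equation has a unique strong solution in each round.

The law $S_i$ is produced by a channel encoder for $T_i$. The drift depends on $X_i$ only through $G_tX_i$, where $G_t=B_t^{1/2}\Sigma_{t,\cdot i}\Sigma_{t,ii}^{-1}$ is known at the start of the round. By sufficiency, the path $\int(G_tX_i\,dt+dW_t)$ can be generated from coins and one observation of $X_i$ with matrix $\int G_t^\top G_t\,dt$. Solving the equation driven by this path gives $O$. Moreover,
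$$G_t^\top G_t=\Sigma_{t,ii}^{-1}(\Sigma_tB_t\Sigma_t)_{ii}\Sigma_{t,ii}^{-1}=\frac d{dt}\big(\Sigma_{t,ii}^{-1}\big),$$
so the cost of this channel encoder is exactly $J_i$.

**Step 4: the total simulation error.** Let $P_i,R_i$ be the laws of $(X_i,\Pi)$ under $P,R$, and let $P_\Pi,R_\Pi$ be the laws of $\Pi$. We claim that

$$\sum_i\mathrm{KL}(P_i\|S_i)\le16H.\tag{9}$$

The cap on the number of rounds bounds $\Phi$. It therefore bounds $\Sigma_t^{-1}$, $B_t$ and, since $\dot\Phi\le-3/2$ in Phase 2, the total time. Under $P$ we have $X-m_t=\Sigma_t(X-\int_0^tB^{1/2}dW)$, which has bounded second moment. All the expectations below are thus finite.

Given the past record, the observation has drift $B^{1/2}m$ under $R$ and $B^{1/2}(m+\Delta)$ under $P$. Girsanov's theorem gives
$$\log\frac{dP_\Pi}{dR_\Pi}=\int\Delta^\top B^{1/2}\big(dO-B^{1/2}m\,dt\big)-\frac12\int\Delta^\top B\Delta\,dt+\sum_{\text{answers}}\log\frac{P(\text{answer}\mid\text{past})}{R(\text{answer}\mid\text{past})}.$$
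Write $H_\Pi=\mathrm{KL}(P_\Pi\|R_\Pi)$. The last sum has nonnegative $P$-expectation, so

$$\mathbb E_P\int\Delta^\top B\Delta\,dt\le2H_\Pi.\tag{10}$$

Under $R_i$ the drift is $B^{1/2}(m+\xi_i)$. Hence $\log(dS_i/dR_i)$ is given by the same formula with $m+\xi_i$ in place of $m$:
$$\log\frac{dS_i}{dR_i}=\log\frac{dP_\Pi}{dR_\Pi}-\int\Delta^\top B\xi_i\,dt.$$
It follows that

$$\mathrm{KL}(P_i\|S_i)=\big[\mathrm{KL}(P_i\|R_i)-H_\Pi\big]+\mathbb E_P\int\Delta^\top B\xi_i\,dt.\tag{11}$$

The bracket equals $\mathbb E_P\,\mathrm{KL}(P_{X_i\mid\Pi}\|R_{X_i\mid\Pi})$. At the end of the experiment $\kappa\le3$, so (5) bounds the sum of the brackets by
$$3\,\mathbb E_P\,\mathrm{KL}(P_{X\mid\Pi}\|R_{X\mid\Pi})=3(H-H_\Pi).$$

For the remaining terms, $\mathbb E_P[\sum_i\xi_{t,i}\mid\Pi_t]=M_t^\top\Delta_t$. By Cauchy–Schwarz and item 1 of the lemma,
$$\Delta^\top BM^\top\Delta\le(\Delta^\top B\Delta)^{1/2}(\Delta^\top MBM^\top\Delta)^{1/2}\le8\,\Delta^\top B\Delta.$$
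By (10), the remaining terms in (11) sum to at most $16H_\Pi$. Since $H_\Pi\le H$, this proves (9).

**Step 5: cost and loss.** By (8), (9), Pinsker's inequality and concavity,
$$\frac1n\sum_i\mathrm{TV}(P_i,S_i)\le\sqrt{8H/n}\le\delta/4.$$

Stop the channel encoder $S_i$ before any round that would bring $J_i$ above $4\bar J/\delta$. If it is not stopped and the simulated encoder finishes, output the simulated $a_i$. Otherwise output anything.

The cost is at most $\min\{J_i,4\bar J/\delta\}$. Passing from $P_i$ to $S_i$, the mean expected cost is at most $\bar J+(4\bar J/\delta)(\delta/4)=2\bar J$.

The loss is bounded by the function of $(X_i,\Pi)$ that equals $\ell_i(X_i,a_i)$ on finished records with $J_i\le4\bar J/\delta$, and equals $1$ otherwise. Under $P$, the mean expectation of these functions is at most $\epsilon+\delta/4+\delta/4$, by Step 2 and Markov's inequality. Passing to $S_i$ adds at most $\delta/4$. Taking $\epsilon_i$ to be the resulting expected losses completes the proof. $\square$

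## A.5 PROOFS OF THEOREM 1(b), COROLLARY 1 AND THEOREM 2

**Theorem 1(b).** Apply Proposition 2 with $\mu=\gamma$ and $h=0$, and then Proposition 1. $\square$

**Corollary 1.** Proposition 2, with slack $\delta/3$, gives loss levels with mean at most $\epsilon+\delta/3$. The corresponding bottlenecks $\mathcal I_i$ have mean at most $\bar I=ck\log L$.

At most $\delta n/3$ tasks have $\mathcal I_i>3\bar I/\delta$. Answer these arbitrarily, with no queries. For the others, $L(\mathcal I_i,\delta/3)=O(L)$, and Theorem 1(a) with slack $\delta/3$ gives the stated bound.

For identical tasks, use convexity of $C^\epsilon$ and let $k$ decrease to $\bar C^\epsilon(T)$. $\square$

**Theorem 2.** Suppose the probability exceeds $e^{-nh}$, where $h=\delta^2/2048$. Fix the coins so that this remains true. Let $F$ be the set of inputs on which the average loss is at most $\epsilon$, and put $\mu=\gamma(\cdot\mid F)$. This law has bounded density, and $\mathrm{KL}(\mu\|\gamma)=-\log\gamma(F)\le nh$.

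Under $\mu$ the encoder asks at most $nk$ queries and has average loss at most $\epsilon$. Apply Proposition 2 with slack $\delta/2$ and with $k+1$ in place of $k$. By convexity, $\mathcal I^{\epsilon+\delta/2}(T)=O((k+1)\log L)$. Theorem 1(a) now gives $C^{\epsilon+\delta}(T)=O((k+1)L\log L)$. This contradicts the hypothesis when $c$ is large enough. $\square$

## A.6 TWO EXAMPLES

**The sphere.** Let $G=(|X|^2-d)/\sqrt{2d}$ and $Y=\operatorname{sign}G$. For a channel encoder with posterior $\mathcal N(m,\Sigma)$,
$$\operatorname{Var}(|X|^2\mid\Pi)\ge2\operatorname{tr}\Sigma^2\ge2d-4\operatorname{tr}(\mathrm{Id}-\Sigma)\ge2d-8J.$$
Hence $\operatorname{Var}(\mathbb E[G\mid\Pi])\le4\,\mathbb EJ/d$. If the output $a\in\{\pm1\}$ errs with probability at most $1/100$, then $\mathbb E[aG]\ge\mathbb E|G|-1/5$. This is at least $1/2$ for large $d$, because $\mathbb E|G|\to\sqrt{2/\pi}$. Cauchy–Schwarz gives $\mathbb EJ\ge d/16$.

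**A threshold.** For $d=1$ and $Y=\mathbf 1[X\ge0]$, one query gives zero error. Consider a channel encoder with error at most $\delta$ and posterior $\mathcal N(m,\sigma^2)$. With probability at least $3/4$, its conditional error is at most $4\delta$. For small $\delta$ this forces $|m|/\sigma\ge\sqrt{\log(1/\delta)}$.

Since $\mathbb Em^2\le1$, we also have $|m|\le2$ with probability at least $3/4$. So with probability at least $1/2$,
$$J=\log(1/\sigma)\ge\tfrac12\log\log(1/\delta)-\log2.$$
Therefore $\mathcal I^\delta=\Omega(\log\log(1/\delta))$.

## A.7 PROOF OF PROPOSITION 3

Fix an irrational $\alpha\in(0,1)$. Let $X=Z+\alpha Y$, where $Z$ is uniform on $\{0,\dots,2^r-1\}$ and $Y$ is an independent fair bit. The labels alternate along the $2^{r+1}$ points of the support.

Fix the coins of an encoder. Its leaves are intervals, and a leaf containing at least two support points misclassifies at least a third of them. An encoder with error at most $1/12$ therefore ends in a singleton leaf with probability at least $3/4$. For each choice of coins, at most $2^{r-1}$ leaves have depth less than $r$, so singleton leaves of such depth have mass at most $1/4$. Thus at least $r$ queries are asked with probability at least $1/2$.

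For $n$ copies, write
$$\sum_{i=1}^n2^{i-1}X_i=u+\alpha w,\qquad0\le u<2^{n+r},\quad0\le w<2^n,$$
with $u$ and $w$ integers. Distinct pairs $(u,w)$ give distinct real numbers. Binary search among these numbers finds the pair with $2n+r$ half-space queries, and the binary digits of $w$ are the labels. $\square$

## A.8 PROOF OF THEOREM 3

Let $\mu$ be the input law and $r=\lceil(2k+2)/\delta\rceil$. A *certificate* is a set $K=K_0+U^\perp$ on which $f$ is constant, where $U$ is a subspace of dimension at most $r$ and $K_0\subset U$ is compact and convex.

**Few certificates cover most inputs.** Let $F$ be measurable with $\mu(F)\ge\delta$. We show that some certificate has $\mu(K\cap F)\ge2^{-r}$.

Let $\Gamma$ be the cell of the leaf reached by $(X_1,\dots,X_n)$, and let $W$ be the span of the normals queried on the way. The projection $\Gamma_i$ of $\Gamma$ to the $i$th input is convex, and $f$ is constant on it by exactness. Let $U_i$ be the intersection of $W$ with the $i$th coordinate block. The projection of $W^\perp$ to that block is $U_i^\perp$, so $\Gamma_i$ is invariant under translation by $U_i^\perp$. Also $\sum_i\dim U_i\le\dim W$, and $\mathbb E\dim W\le nk$.

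Put $F_i=F$ if $X_i\in F$, and $F_i=F^c$ otherwise. The leaf together with these $n$ membership bits has entropy at most $nk+n$ bits. The probability of its realized value is at most $\prod_i\mu(\Gamma_i\cap F_i)$. Therefore
$$\mathbb E\sum_i\big[\dim U_i-\log_2\mu(\Gamma_i\cap F_i)\big]\le n(2k+1).$$
The terms are nonnegative, and the expected number of indices with $X_i\in F$ is at least $\delta n$. In some realization, one such index has a term smaller than $r$. For this index, $\dim U_i<r$ and $\mu(\Gamma_i\cap F)>2^{-r}$. By inner regularity, we can replace the base $\Gamma_i\cap U_i$ by the convex hull of a compact subset and keep mass at least $2^{-r}$. This gives the certificate.

Apply the claim repeatedly, with $F$ the uncovered set. We obtain at most $2^r$ certificates whose union has mass at least $1-\delta$.

Two certificates $K,K'$ with different values of $f$ are disjoint. Their difference $(K_0-K_0')+(U\cap U')^\perp$ is closed and convex and omits zero. They are therefore strictly separated by a hyperplane with normal in $U\cap U'$. Fix one such hyperplane for each such pair, at most $4^r$ in all.

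**Finding the value.** Maintain a subspace $V$, initially zero, and the position of $X$ relative to every fixed hyperplane whose normal lies in $V$. Discard a certificate if one of its hyperplanes shows that $X$ is outside the open half-space containing it. If two surviving certificates have different values, the normal of their hyperplane cannot lie in $V$.

If all survivors have the same value, output it. Otherwise choose two survivors with different values, add both of their subspaces to $V$, and update the positions using Fact 3. Give up if no certificate survives, or if more than $r$ updates are needed.

Suppose $X$ lies in one of the certificates, say $K^*$ with subspace $U^*$. Then $K^*$ always survives. At each update, one of the two chosen certificates, say $K$ with subspace $U$, has a value different from that of $K^*$. The normal for the pair $(K,K^*)$ lies in $(U\cap U^*)\setminus V$. Hence $\dim(V\cap U^*)$ increases at every update, and the correct value is output after at most $r$ updates.

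Each update locates the projection of $X$ on $V$ among at most $4^r$ hyperplanes, in dimension at most $2r^2$. By Fact 3, the total number of queries is polynomial in $r$. $\square$
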